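# Minimum Hitting Set of Convex Interval Bundles Problem: Hardness for Constant Bundle Size and Improved Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the minimum hitting set of interval bundles problem, every set of a given family consists of intervals, called bundles. One seeks a smallest collection of elements that contains a bundle of each set. The family is convex if the bundles of each set, none containing another, have an interval as their union. Gottschau and Leichter proved NP-hardness for convex families whose bundles have a common size $a$ that grows with the input, and left the case of constant $a$ open. We prove NP-hardness for every fixed $a\ge2$. For convex families in which the bundle sizes within each set differ by a bounded factor, we give a polynomial-time approximation scheme. If the number $F_{\max}$ of bundles per set is bounded as well, we solve the problem exactly in polynomial time. For convex families with arbitrary bundle sizes, we improve the approximation ratio from $F_{\max}$ to $\lceil F_{\max}/2\rceil$. This is optimal for every fixed $F_{\max}$, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.

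**Keywords** Hitting set · Interval bundles · Approximation schemes · Hardness of approximation

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) of Angel et al. [1] consists of a finite ground set $\Omega$ and a family $\mathcal F$ of $m$ sets. The members of a set $F\in\mathcal F$ are subsets of $\Omega$, called *bundles*. A subset $S\subseteq\Omega$ *covers* a bundle $U$ if $U\subseteq S$, and it *hits* $F$ if it covers some bundle of $F$. A solution has to hit every set, and its size is to be minimized. We write $F_{\max}:=\max_{F\in\mathcal F}|F|$.

Gottschau and Leichter [9] introduced the MINIMUM HITTING SET OF INTERVAL BUNDLES PROBLEM (MHSIB), in which $\Omega=[n]$ and all bundles are intervals. Elements can then be read as time slots, sets as jobs, and bundles as the permitted executions of a job. The objective is the active time of a machine of unlimited capacity. The family is *convex* if the union of the bundles of each set is an interval. It is *$a$-simple* if all bundles have size $a$.

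In this paper we study how the complexity of convex instances depends on the number of bundles per set and on their sizes.

### 1.1 Related Work

Angel et al. [1] gave an $F_{\max}$-approximation for MHSB. Their randomized refinement has ratio $F_{\max}(1-(1-1/F_{\max})^M)$, where $M$ bounds the number of occurrences of an element in bundles. This tends to $F_{\max}$ as $M$ grows.

The closest work to ours is [9]. Its Theorem 1 shows that MHSIB is NP-hard in three cases: for 1-simple families with $F_{\max}=2$, for convex families with $F_{\max}=3$, and for convex $a$-simple families with $a$ depending on $n$. Its Theorem 2 solves convex instances with $F_{\max}=2$ in polynomial time. Its Theorem 3 does the same for, among others, instances in which every set spans a bounded number of consecutive elements. Convex $a$-simple families with constant $a$ are posed there as an open problem. All our reductions borrow from [9] the idea of enforcing convexity by dummy bundles.

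Suppose that each job has one processing time and may start anywhere in its window. Then the problem is solved by a dynamic program of Khandekar et al. [13], which splits the instance at a longest job. Eskandarzadeh et al. [7] studied this setting for railway maintenance. They gave a set cover formulation with one variable per interval, and proved that its relaxation is integral for equal processing times. We use the same formulation.

Our lower bounds rest on the following results. Throughout, $g$ is an arbitrary computable function.

- Under the Unique Games Conjecture (UGC), vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k$, for every $k\ge2$ [14].
- Hitting set with $m$ sets is NP-hard to approximate within $(1-\delta)\ln m$, for every $\delta>0$ [5].
- Deciding whether a graph on $q$ vertices has a clique of size $k$ is W[1]-hard, and deciding whether it has a dominating set of size $k$ is W[2]-hard [6]. Under the Exponential Time Hypothesis (ETH), neither can be done in time $g(k)q^{o(k)}$ [3].
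- Assume the Strong Exponential Time Hypothesis (SETH), and fix $k\ge2$, $c\ge1$ and $\delta>0$. No $O(q^{k-\delta})$-time algorithm finds a dominating set of size at most $ck$ in every $q$-vertex graph that has one of size at most $k$ [11, Theorem 1.5].

### 1.2 Our Results

**Minimum hitting set of convex interval bundles:** In Sect. 2 we give a $\lceil F_{\max}/2\rceil$-approximation for convex families. For $F_{\max}=2$ it is exact, which recovers [9, Theorem 2]. For every larger fixed $F_{\max}$, the ratio is optimal under the UGC unless $\mathrm P=\mathrm{NP}$. The algorithm in fact applies to every instance of MHSIB, with ratio equal to the largest number of pairwise separated bundles in a set. The main step is a new integrality result for the set cover relaxation.

**Minimum hitting set of balanced interval bundles:** In Sect. 3 we prove NP-hardness for convex $a$-simple families with any fixed $a\ge2$. This answers the question of [9] for all $a$, because $a=1$ is interval stabbing, which the greedy algorithm solves.

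Our algorithms cover a larger class. Call a family *$\rho$-balanced* if two bundles of the same set differ in size by a factor of at most $\rho$. Bundle sizes in different sets may be unrelated. For convex $\rho$-balanced families we find a $(1+\varepsilon)$-approximation in time $n^{O(\lceil\rho/\varepsilon\rceil)}N$, and an optimal solution in time $n^{O(F_{\max}\,\rho\log 2\rho)}N$. Here $N$ is the input size.

Under ETH, the exponents must be linear in $1/\varepsilon$ and $F_{\max}$, respectively, already for $\rho=1$. Under SETH, an exponent of order $\rho/\varepsilon$ is necessary for integers $\rho\ge2$.

The table summarizes the situation for convex families, with our main results in bold.

| Bundle sizes | $F_{\max}\le2$ | $F_{\max}\le f$, with $f\ge3$ fixed | $F_{\max}$ unbounded |
|---|---|---|---|
| $a$-simple, $a\ge2$ fixed | P [9] | P [9] | **NP-hard, PTAS** |
| $\rho$-balanced, $\rho\ge1$ fixed | P [9] | **P** | NP-hard [9], **PTAS** |
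| arbitrary | P [9] | **ratio $\lceil f/2\rceil$, optimal under UGC** | ratio $(1\pm o(1))\ln m$ |

**Remark 1** As in [9, Remark 2], bundles are nonempty and no bundle contains another bundle of the same set. Convexity always refers to a family of this form. Sets are nonempty. The further normalization in [9] deletes redundant sets, which preserves all the restrictions we consider. We put $N:=n+\sum_{F\in\mathcal F}\sum_{U\in F}|U|$.

## 2 Minimum Hitting Set of Convex Interval Bundles

We write $[l,r]:=\{l,\dots,r\}$. The *blocks* of $S\subseteq[n]$ are its maximal intervals. Every bundle covered by $S$ lies in a single block.

**Definition 1** Two intervals are *separated* if their union is not an interval. Let $\nu(F)$ be the largest number of pairwise separated bundles in $F$, and let $\nu:=\max_{F\in\mathcal F}\nu(F)$. A set of bundles is *anchored* at $c\in\{0,\dots,n\}$ if $l-1\le c\le r$ for each of its bundles $[l,r]$.

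We begin with the lower bounds. They come from applying the reduction of [9, Theorem 1(ii)] to weighted hypergraphs.

**Theorem 1** *Consider* MHSIB *on convex families.*

*(i) Let $f\ge3$ and $k:=\lceil f/2\rceil$. A polynomial-time algorithm with a constant ratio below $k$ for $F_{\max}\le f$ yields such an algorithm for weighted vertex cover in $k$-uniform hypergraphs. Under the UGC, it therefore implies $\mathrm P=\mathrm{NP}$.*

*(ii) With $F_{\max}$ unrestricted, approximation within $(1-\delta)\ln m$ is NP-hard for every $\delta>0$.*

**Proof** Take a hypergraph on $[q]$ with polynomially bounded positive integer weights $w(v)$ of total $W$. Place intervals $U_1,\dots,U_q$ with $|U_v|=w(v)$ from left to right, leaving $W$ elements between consecutive ones.

For every hyperedge $v_1<\dots<v_t$ we create a set. It contains $U_{v_1},\dots,U_{v_t}$ and $t-1$ dummy bundles, the $i$-th of which consists of all elements strictly between $U_{v_i}$ and $U_{v_{i+1}}$. These $2t-1$ bundles partition an interval, so the family is convex.

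A vertex cover gives a solution whose size is the weight of the cover. Conversely, let $S$ be a solution. If $|S|\ge W$, then $[q]$ is a cover of weight at most $|S|$. Otherwise $S$ covers no dummy bundle, and $\{v:U_v\subseteq S\}$ is such a cover. The reduction thus preserves approximation ratios. With unit weights, (ii) follows from [5].

For (i) we have $2k-1\le f$, so only the usual rounding of weights remains. Let $\alpha<k$ be the given ratio. The standard $k$-approximation gives a value $A$ with $\mathrm{opt}\le A\le k\cdot\mathrm{opt}$, and we may assume $A>0$. For a constant $\eta\in(0,1]$, put
$$u:=\eta A/q,\qquad w'(v):=1+\lfloor\min\{w(v),3kA\}/u\rfloor .$$
These weights are polynomially bounded. An $\alpha$-approximate cover $C$ for $w'$ satisfies $u\,w'(C)\le\alpha(\mathrm{opt}+\eta A)<3kA$. Hence no weight in $C$ was truncated, and $w(C)\le u\,w'(C)\le\alpha(1+k\eta)\,\mathrm{opt}$. For small $\eta$ this ratio is below $k$. The last assertion of (i) follows from [14]. □

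**Remark 2** Two recent preprints establish hardness for every constant below $k$ without the UGC. Karthik and Minzer [12] treat weighted hypergraphs with $k\ge4$, and [17] treats $k=2$. With these results, Theorem 1(i) needs the conjecture only for $f\in\{5,6\}$.

We turn to algorithms. MHSIB is a weighted set cover problem in which an interval $I\subseteq[n]$ costs $|I|$ and serves the sets that it hits. The greedy algorithm [4] therefore has ratio $1+\ln m$, matching Theorem 1(ii). To match Theorem 1(i), we use the relaxation from [7], with one variable for each nonempty interval:
$$\min\ \sum_I|I|\,x_I\quad\text{subject to}\quad\sum_{I\text{ hits }F}x_I\ge1\ \ (F\in\mathcal F),\qquad x\ge0. \tag{LP}$$
The blocks of a solution $S$ give a feasible point of cost $|S|$. So (LP) is a lower bound on the optimum.

**Lemma 1** *Suppose that every set of $\mathcal F$ is anchored, where the anchor may depend on the set. Then an optimal solution can be found in polynomial time, and its size equals the value of* (LP).

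**Proof** We first show that the complements of solutions are the chains of a partial order. We then bound the value of (LP) on each antichain separately.

Call an element *forced* if it lies in all bundles of some set, and let $V$ be the set of the other elements. Two elements $i<j$ of $V$ *conflict through $F$* if every bundle of $F$ contains $i$ or $j$.

*Step 1. A set $S$ is a solution if and only if $T:=[n]\setminus S$ is a subset of $V$ without conflicts.*

Necessity is immediate. Now suppose that $S$ does not hit a set $F$ anchored at $c$, so that $T$ meets every bundle of $F$. Let $i$ be the largest element of $T$ with $i\le c$, and let $j$ be the smallest with $j>c$.

A bundle containing an element $t\le c$ of $T$ contains $[t,c]$, and hence $i$. A bundle containing an element $t>c$ of $T$ contains $[c+1,t]$, and hence $j$. If only one of $i,j$ exists, it is therefore forced. If both exist, then one of them is forced or they conflict.

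*Step 2. Write $i\prec j$ if $i<j$ are non-conflicting elements of $V$. Then $\prec$ is transitive.*

Let $i<j$ conflict through a set $F$ anchored at $c$. If $j\le c$, every bundle of $F$ that contains $i$ also contains $j$, so $j$ would be forced. Symmetrically, $i>c$ is impossible. Thus
$$i\le c<j,\quad\text{and every bundle of }F\text{ contains }[i,c]\text{ or }[c+1,j]. \tag{1}$$
An element $h\in V$ with $i<h<j$ therefore conflicts with $j$ if $h\le c$, and with $i$ if $h>c$. This proves transitivity.

By Steps 1 and 2, the complement of a longest chain is an optimal solution. It can be found by a longest path computation in an acyclic digraph. Its size is $n-H$, where $H$ is the size of the chain.

*Step 3. If $x$ is feasible for* (LP) *and $K$ is a nonempty antichain, then*
$$\sum_I|I\cap K|\,x_I\ge|K|-1. \tag{2}$$

We build a binary tree of subsets of $K$, with root $K$ and singleton leaves. Let $A$ be a node with $|A|\ge2$. The elements $\min A$ and $\max A$ conflict through some set $F_A$, anchored at some $c$. The children of $A$ are $\{v\in A:v\le c\}$ and $\{v\in A:v>c\}$. By (1), both are nonempty, and an interval that hits $F_A$ contains one of them. The subtree rooted at $A$ has $|A|-1$ inner nodes.

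Fix an interval $I$. Let $d(A)$ count the inner nodes of the subtree at $A$ that have a child contained in $I$. We show by induction that $d(A)\le|I\cap A|$. This is clear for leaves. Let $A$ have children $A'$ and $A''$. If $I$ contains neither, then $d(A)=d(A')+d(A'')\le|I\cap A|$. If $I$ contains one, say $A'$, then
$$d(A)\le1+(|A'|-1)+|I\cap A''|=|I\cap A|.$$

So $I$ hits $F_A$ for at most $|I\cap K|$ inner nodes $A$. Adding the constraints for $F_A$ over all $|K|-1$ inner nodes gives (2).

*Step 4.* Group the elements of $V$ by the size of a longest chain ending in them. As in Mirsky's theorem [16], this partitions $V$ into antichains $K_1,\dots,K_H$. Every forced element $i$ satisfies $\sum_{I\ni i}x_I\ge1$. Together with (2), we obtain
$$\sum_I|I|\,x_I\ \ge\ (n-|V|)+\sum_{t=1}^H(|K_t|-1)\ =\ n-H$$
for every feasible $x$. □

We now keep, from every set, an anchored part that carries enough fractional value. Selecting such a part and rescaling is a known device, used for instance by Gaur et al. [8] for rectangle stabbing.

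**Theorem 2** MHSIB *has a polynomial-time $\nu$-approximation algorithm. Convex families satisfy $\nu\le\lceil F_{\max}/2\rceil$.*

**Proof** Associate with a bundle $[l,r]$ the closed real interval from $l-1$ to $r$. Two bundles are separated exactly when their real intervals are disjoint. The greedy piercing algorithm therefore finds $\nu(F)$ integers that pierce all real intervals of $F$. This partitions $F$ into at most $\nu$ anchored parts.

Let $x$ be an optimal solution of (LP). An interval that hits $F$ hits one of its parts. So some part $F'\subseteq F$ satisfies $\sum_{I\text{ hits }F'}x_I\ge1/\nu$. Replace every $F$ by such a part $F'$.

The vector $\nu x$ is feasible for the relaxation of the new instance. Lemma 1 thus yields a solution of size at most $\nu\sum_I|I|x_I$. It also hits all original sets, which proves the first statement.

Now let $F$ be convex, and sort its bundles by left endpoint. By Remark 1, the right endpoints are then sorted as well. Two consecutive bundles are not separated, since an element between them would belong to no bundle of $F$. Hence $\nu(F)\le\lceil|F|/2\rceil$. □

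## 3 Minimum Hitting Set of Balanced Interval Bundles

The sets in the proof of Theorem 1 mix small bundles with very large ones. We now restrict such mixtures.

**Definition 2** The *window* $W(F)$ is the smallest interval containing all bundles of $F$. Let $p(F):=\min_{U\in F}|U|$. For $\rho\ge1$, the family is *$\rho$-balanced* if $|U|\le\rho\,p(F)$ for all $F\in\mathcal F$ and $U\in F$.

Every $a$-simple family is 1-balanced. So is every family in which each job has its own fixed processing time.

**Theorem 3** *Consider* MHSIB *on convex families.*

*(i) For every fixed $a\ge2$, the problem is NP-hard on $a$-simple families. On these families, no approximation scheme runs in time $g(1/\varepsilon)N^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[2]$. Under ETH, none runs in time $g(1/\varepsilon)N^{o(1/\varepsilon)}$.*

*(ii) On $a$-simple families with $a$ part of the input, the problem is* W[1]*-hard with parameter $F_{\max}$. Under ETH, it cannot be solved in time $g(F_{\max})N^{o(F_{\max})}$.*

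*(iii) Assume SETH. Fix integers $\rho\ge2$ and $k\ge3$, and reals $\delta>0$ and $0<\varepsilon<(\rho-1)/k$. No $(1+\varepsilon)$-approximation for $\rho$-balanced families runs in time $O(N^{k/2-\delta})$.*

**Proof** (i) We reduce from dominating set. The idea is to place the vertex bundles on one tiling of the line and the dummy bundles on a shifted tiling.

Let $G$ be a graph on $[q]$ with closed neighborhoods $\Gamma(u)$, and let $k\ge1$. Put $t:=k(q+1)$, $n:=(t+1)a$ and $h:=\lfloor a/2\rfloor$. The *tiles* are $T_i:=[ia+1,(i+1)a]$ for $0\le i\le t$. For $j\in[k]$ and $v\in[q]$, let
$$U_{j,v}:=T_{(j-1)(q+1)+v}.$$
The dummy bundles are the translates $T_i+h$ for $0\le i<t$. The family consists of

- the set $\{U_{j,v}:v\in[q]\}$ for each $j\in[k]$, and
- for each $u\in[q]$, a set $F_u$ containing all dummy bundles and all $U_{j,v}$ with $j\in[k]$ and $v\in\Gamma(u)$.

All bundles have size $a$. A set of the first kind consists of consecutive tiles. The bundles of $F_u$ have union $[h+1,ta+h]$. So the family is convex.

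If the vertices $v_1,\dots,v_k$, not necessarily distinct, dominate $G$, then $\bigcup_jU_{j,v_j}$ is a solution of size $ka$.

Conversely, let $S$ be a solution with $|S|<ka+h$. For each $j$, choose a covered tile $U_{j,v_j}$. Fewer than $h$ elements of $S$ lie outside the chosen tiles, so $S$ covers no other tile. A dummy bundle has at least $h$ elements in each of two consecutive tiles, and no two chosen tiles are consecutive. So $S$ covers no dummy bundle either. Every $F_u$ is therefore hit through a chosen tile, and $v_1,\dots,v_k$ dominate $G$.

This proves NP-hardness. Since $h\ge a/3$, a $(1+\frac1{4k})$-approximation already decides whether $G$ has a dominating set of size at most $k$. The other statements follow from [6] and [3].

(ii) We reduce from $k$-clique, encoding each vertex by the position of one block. Let $G$ have vertex set $\{0,\dots,q\}$. Put $a:=2q+2$, $n:=2ak$ and $o_j:=2a(j-1)+1$ for $j\in[k]$. For $-1\le s\le2q+1$ and $0\le v\le q$, define
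$$B_j(s):=[o_j+s+1,\ o_j+s+a],\qquad I_j(v):=[o_j+v+1,\ o_j+v+q+a].$$
Then $B_j(s)\subseteq[o_j,2aj]$ and $I_j(v)\subseteq[o_j+1,2aj-1]$. Moreover,
$$B_j(s)\subseteq I_j(v)\iff v\le s\le v+q. \tag{3}$$

For each $j$, create the convex sets $\{B_j(q)\}$ and $\{B_j(s),B_j(s+q+1)\}$ for $0\le s<q$. By (3), each $I_j(v)$ hits all of them.

Conversely, suppose that $S$ hits all of them. Let $v\in[0,q]$ be minimal with $B_j(v)\subseteq S$. Then $B_j(v+q)\subseteq S$, by the set $\{B_j(q)\}$ if $v=0$, and by the set with $s=v-1$ otherwise. Hence $I_j(v)\subseteq S$. A solution of size at most $k(a+q)$ must therefore have the form $S=\bigcup_jI_j(v_j)$.

Next, take $i<j$ in $[k]$ and an ordered pair $(u,v)$ of equal or non-adjacent vertices. Create a set with the bundles
$$B_i(u-1),\quad B_i(u+q+1),\quad B_j(v-1),\quad B_j(v+q+1)$$
and the dummy bundles $[ta+1,(t+1)a]$ for $0\le t<2k$. The dummy bundles partition $[n]$, so this set is convex. Each of them contains an element $o_\ell$ or $2a\ell$ and is thus not covered by $S=\bigcup_\ell I_\ell(v_\ell)$. By (3), this $S$ hits the set exactly when $(v_i,v_j)\ne(u,v)$.

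So a solution of size at most $k(a+q)$ exists if and only if $G$ has a $k$-clique. As $F_{\max}\le2k+4$, the statement follows from [6] and [3].

(iii) Let $G$ be a graph on $[q]$ with a dominating set of size at most $k$. Put $n:=(\rho+1)kq$, and for $j\in[k]$ and $v\in[q]$ let
$$y(j,v):=(\rho+1)((j-1)q+v),\qquad Z_j:=[y(j,1),y(j,q)].$$
For each $j$, create the set of all singletons in $Z_j$. For each vertex $u$, let $Y_u:=\{y(j,v):j\in[k],\,v\in\Gamma(u)\}$. Create a set containing the singletons of $Y_u$ and, as dummy bundles, all intervals of size $\rho$ in $[\min Y_u,\max Y_u]\setminus Y_u$.

At least $\rho$ elements lie between consecutive members of $Y_u$. The family is therefore convex, and it is $\rho$-balanced. Its size is $N=O(q^2)$, and it can be written down in time $O(q^2\log q)$.

The dominating set gives a solution of size $k$. So a $(1+\varepsilon)$-approximation returns a solution $S$ with $|S|<k+\rho-1$. This $S$ meets every $Z_j$, while a dummy bundle has size $\rho$ and meets at most one $Z_j$. Hence $S$ covers no dummy bundle.

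The vertices $v$ with $y(j,v)\in S$ for some $j$ thus form a dominating set of size less than $k+\rho$. It would be found in time $O(q^{k-2\delta}+q^2\log q)$, contradicting [11]. □

Both of our algorithms for balanced families use one dynamic program. Like that of [13], it splits the line recursively. In addition, it passes a bounded number of intervals that are already paid for to each subproblem.

For an interval $J$, let $\mathcal F(J):=\{F\in\mathcal F:W(F)\subseteq J\}$. Fix an integer $K\ge1$. A *state* is a pair $(J,Q)$, where $J$ is a possibly empty interval and $Q\subseteq J$ has at most $K$ blocks. A *move* at $(J,Q)$ is a triple $(x,R,P)$ such that

(a) $x\in J$, and $P\subseteq J$ is a possibly empty interval;

(b) $Q\subseteq R\subseteq J$, and $R$ has at most $K$ blocks;

(c) $R\cup P$ hits every $F\in\mathcal F(J)$ with $x\in W(F)$.

If $J\ne\emptyset$, a move exists: take $R=Q$ and $P=J$. Let $J^-$ and $J^+$ be the parts of $J$ strictly to the left and to the right of $x$. Define $D(\emptyset,\emptyset):=0$ and
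$$D(J,Q):=\min_{(x,R,P)}\Big(|R\setminus Q|+|P|+D(J^-,R\cap J^-)+D(J^+,R\cap J^+)\Big).$$

**Lemma 2** *A solution of size at most $D([n],\emptyset)$ can be computed in time $n^{O(K)}N$. Moreover, $D(J,Q)=0$ whenever $Q$ hits all sets of $\mathcal F(J)$.*

**Proof** There are $n^{O(K)}$ states and moves, and each move can be checked in time $O(N)$.

By induction on $|J|$, we construct $X$ with $|X|\le D(J,Q)$ such that $X\cup Q$ hits all sets of $\mathcal F(J)$. Take a minimizing move, let $X^-$ and $X^+$ be the sets constructed for its two subproblems, and put
$$X:=(R\setminus Q)\cup P\cup X^-\cup X^+.$$
A set of $\mathcal F(J)$ whose window contains $x$ is hit by (c). Every other one belongs to $\mathcal F(J^-)$ or $\mathcal F(J^+)$ and is hit by induction, because $R\subseteq X\cup Q$.

The second statement follows by induction, using the moves $(x,Q,\emptyset)$. □

For the approximation scheme we add cheap separating intervals to an optimal solution, in the spirit of the shifting technique [2, 10]. Since blocks can have very different sizes, the length of a separator is adapted to each subproblem.

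**Theorem 4** *For every $\varepsilon>0$,* MHSIB *on convex $\rho$-balanced families has a $(1+\varepsilon)$-approximation algorithm with running time $n^{O(\lceil\rho/\varepsilon\rceil)}N$.*

**Proof** Put $k:=\lceil2\rho/\varepsilon\rceil$ and $K:=2k$, and let $S$ be an optimal solution. By Lemma 2, it suffices to prove $D([n],\emptyset)\le(1+\varepsilon)|S|$.

Rank the blocks of $S$ by non-increasing size, breaking ties once and for all. We build a binary tree of intervals with root $[n]$. Each node $J$ will have the property that every block of $S$ is contained in $J$ or disjoint from $J$.

If $J$ contains at most $2k$ blocks, it is a leaf, and we put $R(J):=S\cap J$. Otherwise, let $R(J)$ be the union of the $2k$ highest-ranked blocks in $J$, and let $\tau(J)$ be the size of the smallest of them. Let $x$ be the element directly after the $k$-th of these blocks from the left. Then $x\in J\setminus S$, and the children of $J$ are $J^-$ and $J^+$.

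Each child contains exactly $k$ blocks of $R(J)$, and these are its $k$ highest-ranked blocks. Hence
$$R(J)\cap J^\pm\subseteq R(J^\pm). \tag{4}$$

*The moves.* At an inner node $J$, let
$$P(J):=\{y\in J:|y-x|\le\rho\,\tau(J)-1\},$$
so that $|P(J)|\le2\rho\,\tau(J)$. We check condition (c) for $(x,R(J),P(J))$.

Let $F\in\mathcal F(J)$ with $x\in W(F)$. Some block of $S$ in $J$ hits $F$. If this block is not part of $R(J)$, then $p(F)\le\tau(J)$. By convexity, $F$ has a bundle containing $x$. This bundle has size at most $\rho\,\tau(J)$, so it lies in $P(J)$.

We claim that every state $(J,Q)$, with $J$ a node and $Q\subseteq R(J)$, satisfies
$$D(J,Q)\le|S\cap J|-|Q|+2\rho\sum_{J'}\tau(J'), \tag{5}$$
where $J'$ ranges over the inner nodes of the subtree at $J$.

At a leaf, use a move $(x,S\cap J,\emptyset)$ with any $x\in J$, and apply Lemma 2. At an inner node, use $(x,R(J),P(J))$. By (4), induction applies to both subproblems. The bound (5) then follows from
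$$|R(J)|-|Q|+\sum_{\pm}\big(|S\cap J^\pm|-|R(J)\cap J^\pm|\big)=|S\cap J|-|Q|.$$

*The cost of the separators.* For an integer $t\ge1$, let $b_t$ be the number of blocks of $S$ of size at least $t$. Let $\mathcal T_t$ be the set of inner nodes $J$ with $\tau(J)\ge t$. The value $\tau$ does not increase from a node to an inner child. So $\mathcal T_t$ is empty or forms a subtree containing the root.

In the second case, exactly $|\mathcal T_t|+1$ nodes lie outside $\mathcal T_t$ and have their parent in $\mathcal T_t$. These nodes are pairwise disjoint intervals, and each contains at least $k$ blocks of size at least $t$. Thus $|\mathcal T_t|\le b_t/k$ in both cases, and
$$\sum_{J\text{ inner}}\tau(J)=\sum_{t\ge1}|\mathcal T_t|\le\frac1k\sum_{t\ge1}b_t=\frac{|S|}k.$$
By (5), $D([n],\emptyset)\le(1+2\rho/k)|S|\le(1+\varepsilon)|S|$. □

If sets have few bundles, no separators are needed. We split in the middle of a largest block and show that only few other blocks matter there. The count is a packing argument of the kind used for overlap graphs by Miller et al. [15].

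**Theorem 5** MHSIB *on convex $\rho$-balanced families can be solved in time $n^{O(\nu\rho\log2\rho)}N$. In particular, convex $a$-simple instances can be solved in time $n^{O(F_{\max})}N$, even if $a$ is part of the input.*

**Proof** Put $\mu:=2\rho\nu$. As in the proof of Theorem 2, every set $F$ splits into at most $\nu$ anchored parts. The union of one part has size at most $2\rho\,p(F)$. By convexity,
$$|W(F)|\le\mu\,p(F). \tag{6}$$

Let $S$ be an optimal solution. The *center* of a block $C=[l,r]$ of $S$ is $z(C):=\lfloor(l+r)/2\rfloor$. An interval of size at most $|C|/2$ that contains $z(C)$ lies in $C$. Let $\mathcal N(C)$ be the set of blocks $C'$ of $S$ with
$$\frac{|C|}{2\rho}\le|C'|\le|C|\qquad\text{and}\qquad\operatorname{dist}(z(C),C')\le\mu|C'|.$$
Note that $C\in\mathcal N(C)$.

The members of $\mathcal N(C)$ with size in $(s/2,s]$ are disjoint, and all their elements are within distance $(\mu+1)s-1$ of $z(C)$. So there are at most $4(\mu+1)$ of them. At most $2+\log_2\rho$ such size ranges account for all of $\mathcal N(C)$. With
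$$K:=\lceil12(\mu+1)(2+\log_2\rho)\rceil$$
we therefore have $|\mathcal N(C)|\le K/3$. By Lemma 2, it suffices to show $D([n],\emptyset)\le|S|$ for this $K$.

Call a nonempty interval $J=[l,r]$ *good* if

- $l=1$, or $l-1$ is the center of a block $A$;
- $r=n$, or $r+1$ is the center of a block $B$; and
- no block with its center in $J$ is larger than $A$ or larger than $B$.

We call $A$ and $B$ the *guards* of $J$. Conditions and terms that refer to a missing guard are omitted. A block that meets $J$ is a guard or has its center in $J$. Let $Q(J)$ consist of the elements of $J$ that lie in a block of $\mathcal N(A)\cup\mathcal N(B)$.

We prove by induction on $|J|$ that every good interval satisfies
$$D(J,Q(J))\le|S\cap J|-|Q(J)|. \tag{7}$$
For $J=[n]$ this is the required bound.

If $J$ contains no center, then $Q(J)=S\cap J$, and (7) follows from Lemma 2. Otherwise, let $C$ be a largest block with its center $x:=z(C)$ in $J$. Let $R$ consist of the elements of $J$ that lie in a block of $\mathcal N(A)\cup\mathcal N(B)\cup\mathcal N(C)$. Then $Q(J)\subseteq R\subseteq S\cap J$, and $R$ has at most $K$ blocks.

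*The triple $(x,R,\emptyset)$ is a move.* Let $F\in\mathcal F(J)$ with $x\in W(F)$. Suppose first that $p(F)\le|C|/(2\rho)$. By convexity, $F$ has a bundle containing $x$. Its size is at most $|C|/2$, so it lies in $C\cap J\subseteq R$.

Suppose now that $p(F)>|C|/(2\rho)$, and let $C'$ be a block that hits $F$. If $C'$ is a guard, then $C'\cap J\subseteq R$. Otherwise its center lies in $J$, so
$$|C|/(2\rho)<p(F)\le|C'|\le|C|.$$
By (6), $\operatorname{dist}(x,C')\le|W(F)|\le\mu|C'|$. Thus $C'\in\mathcal N(C)$, and again $C'\cap J\subseteq R$. In every case $R$ hits $F$.

*The subproblems have the required form.* If $J^-$ is nonempty, it is good, with guards $A$ and $C$. We claim that $R\cap J^-=Q(J^-)$. It suffices to show that every $C'\in\mathcal N(B)$ that meets $J^-$ belongs to $\mathcal N(A)\cup\mathcal N(C)$.

This is clear if $C'$ is $A$ or $C$. Otherwise the center of $C'$ lies in $J^-$, and
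$$\frac{|C|}{2\rho}\le\frac{|B|}{2\rho}\le|C'|\le|C|.$$
Moreover, $x$ lies between $C'$ and $z(B)$, so $\operatorname{dist}(x,C')\le\operatorname{dist}(z(B),C')\le\mu|C'|$. Hence $C'\in\mathcal N(C)$. The argument for $J^+$ is symmetric.

Since $x\in R\subseteq S$, induction gives
$$D(J,Q(J))\le|R|-|Q(J)|+\sum_\pm\big(|S\cap J^\pm|-|R\cap J^\pm|\big)=|S\cap J|-|Q(J)|.$$
This proves (7). For $a$-simple families, take $\rho=1$ and use $\nu\le F_{\max}$. □

## 4 Conclusion

On convex $a$-simple families, MHSIB is polynomial for $a=1$ and NP-hard for every fixed $a\ge2$. Convex instances admit an approximation scheme when the size ratio within each set is bounded. They admit the ratio $\lceil F_{\max}/2\rceil$ for arbitrary bundle sizes, and they are polynomial when the size ratio and $F_{\max}$ are both bounded. Unless $\mathrm P=\mathrm{NP}$, the reduction in [9, Theorem 1(ii)] therefore needs its unbounded size ratio, and the one in [9, Theorem 1(iii)] needs its unbounded number of bundles.

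We do not know whether the dependence on $\rho$ in Theorem 5 can be improved. It would also be interesting to find an analogue of Lemma 1 for the 2-dimensional bundles that arise from bidirectional railway traffic [7, 9].

## References

1. Angel, E., Bampis, E., Gourvès, L.: On the minimum hitting set of bundles problem. Theor. Comput. Sci. **410**(45), 4534–4542 (2009)
2. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**(1), 153–180 (1994)
3. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. **72**(8), 1346–1367 (2006)
4. Chvátal, V.: A greedy heuristic for the set-covering problem. Math. Oper. Res. **4**(3), 233–235 (1979)
5. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proceedings of STOC 2014, pp. 624–633 (2014)
6. Downey, R.G., Fellows, M.R.: Fundamentals of Parameterized Complexity. Springer, London (2013)
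7. Eskandarzadeh, S., Kalinowski, T., Waterer, H.: Maintenance scheduling in a railway corridor. arXiv:1910.10348 (2019)
8. Gaur, D.R., Ibaraki, T., Krishnamurti, R.: Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. J. Algorithms **43**(1), 138–152 (2002)
9. Gottschau, M., Leichter, M.: Minimum hitting set of interval bundles problem: computational complexity and approximability. Algorithmica **84**, 2222–2239 (2022)
10. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**(1), 130–136 (1985)
11. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM **66**(5), Article 33 (2019). Theorem numbering as in arXiv:1711.11029
12. Karthik C. S., Minzer, D.: Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775 (2026)
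13. Khandekar, R., Schieber, B., Shachnai, H., Tamir, T.: Minimizing busy time in multiple machine real-time scheduling. In: Proceedings of FSTTCS 2010 (2010)
14. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. Syst. Sci. **74**(3), 335–349 (2008)
15. Miller, G.L., Teng, S.-H., Thurston, W., Vavasis, S.A.: Geometric separators for finite-element meshes. SIAM J. Sci. Comput. **19**(2), 364–386 (1998)
16. Mirsky, L.: A dual of Dilworth's decomposition theorem. Am. Math. Mon. **78**(8), 876–877 (1971)
17. OpenAI: The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math (2026)
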